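# Optimal Depth for Radial Neural Networks of Unlimited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Every radial neural network compresses losslessly to widths that depend only on its depth and its input dimension. We ask how deep such a network must be when its width is unrestricted, and give two sharp answers. For the squashing function, the shifted ReLU and similar activations, the optimal error of depth $L$ on $s$-Hölder functions of $d$ variables has order $L^{-4s/d}$, with no logarithmic factor. When the activations are arbitrary, the least depth that is universal in $L^p([0,1]^d,\mathbb R^m)$, $p<\infty$, is exactly $d+m-1$.

## 1 Introduction

A network with pointwise activations can make up for a lack of depth by growing wider. A network with radial activations cannot. *Model Compression via Symmetries of the Parameter Space* (henceforth MCS) shows that, with $d$ inputs, the $i$-th layer of a radial network never needs more than $d+i$ neurons. Read as a statement about expressivity, this makes depth the only resource that does not run out. In this paper we determine what a given depth achieves.

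A radial layer evaluates only one scalar nonlinearity, so a network of depth $L$ evaluates just $L$ of them. Each of these reads a squared norm, however, which is a quadratic form in everything computed so far. The compressed network therefore has on the order of $L^3$ parameters. We show that, up to a constant factor, all of them can be used, and that each can store on the order of $L$ bits.

**Theorem 1.1** (Informal version of Theorems 4.1 and 4.4). *Consider radial networks of unlimited width.*

1. *With the squashing or shifted ReLU activation, the depth needed to approximate all $s$-Hölder functions on $[0,1]^d$ to accuracy $\varepsilon$ is $\Theta(\varepsilon^{-d/(4s)})$.*
2. *With a suitable analytic activation, depth $d+m-1$ is universal in $L^p([0,1]^d,\mathbb R^m)$. No choice of activations makes depth $d+m-2$ universal.*

Our contributions are:

1. The optimal approximation rate of radial networks, jointly in depth and width.
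2. A proof that lossy compression improves on the widths of MCS by at most a constant factor in the worst case.
3. The exact minimum depth for universality, with an explicit function that no shallower network approximates.

## 2 Related work

**Radial networks.** The closest work is that of Ganev, van Laarhoven & Walters (2021). They approximate Lipschitz functions with $O(\varepsilon^{-d})$ Step-ReLU layers, one for each ball in a cover of the domain. For the squashing function and the shifted ReLU, we obtain the fourth root of that depth and prove it optimal. Width saturation is also discussed, as a motivation for other activations, in arXiv:2511.16061.

**Optimal rates.** Rates that beat parameter counting are known for pointwise ReLU networks (Yarotsky, 2018; Shen et al., 2021; Siegel, 2023). They rest on bit extraction (Bartlett et al., 1998). We use that idea, together with a multiscale expansion as in Siegel's work and the storage of data in the orbit of a quadratic map (Piantadosi, 2018). Simulating gates by expanding an activation at one point follows Koiran & Sontag (1997) and Kidger & Lyons (2020). Our lower bound counts sign patterns in the manner of Goldberg & Jerrum (1995). The pointwise constructions use a nonlinearity at every neuron, whereas we must read $L^4$ bits with $O(L)$ nonlinearities in total.

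**Networks of fixed size.** Maiorov & Pinkus (1999) built an activation that makes a fixed pointwise architecture universal; see also Yarotsky (2021). Cheng et al. (2026) show that $d+1$ pointwise neurons are optimal for uniform approximation of scalar functions when $d\ge2$. The construction in Theorem 4.4 combines the device of Maiorov and Pinkus with an encoder and decoder as in Park et al. (2021). The substance of that theorem is its lower bound. Pointwise lower bounds start from a direction that the first layer does not see (Maiti et al., 2024), and a radial layer need have no such direction.

## 3 Radial networks and quadratic programs

### 3.1 Radial networks

A **profile** is a Borel function $\Lambda:[0,\infty)\to\mathbb R$. In every dimension it defines a radial activation $\rho(v)=\Lambda(|v|^2)v$. In the notation of MCS, $h(r)=r\Lambda(r^2)$. A **radial network of depth $L$** is a map
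$$F=A_{L+1}\circ\rho_L\circ A_L\circ\cdots\circ\rho_1\circ A_1:\mathbb R^d\to\mathbb R^m,$$
where the $A_i$ are affine and $\rho_i$ is a radial activation on $\mathbb R^{n_i}$. Its **width** is $\max_i n_i$. We write $F_i$ for the output of $\rho_i$, with $F_0(x)=x$.

A profile is **tame** if it is semialgebraic and takes infinitely many values.

**Example 3.1.** The squashing function has $\Lambda(t)=\sqrt t/(1+t)$. The shifted ReLU with shift $b>0$ has $\Lambda(t)=\max(0,1-b/\sqrt t)$. Both are tame, as is normalization, $\Lambda(t)=t^{-1/2}$. We set $\Lambda(0)=0$ in each case. The Step-ReLU profile takes two values and is not tame.

### 3.2 Reduced widths

**Lemma 3.2** (MCS, Theorem 4.3). *Every radial network computes the same function as one with the same depth and profiles whose $i$-th layer has width at most $\min(n_i,d+i)$.*

This needs no regularity of the profiles. Radial activations preserve linear subspaces, so by induction the inputs and outputs of $\rho_i$ lie in a subspace of dimension at most $d+i$. One then passes to an orthonormal basis of that subspace.

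### 3.3 Quadratic programs

A **step** is a map $u\mapsto(u,q(u))$, where $q$ is a real polynomial of degree at most two. A **quadratic program** of length $\ell$ and width $w$ is a composition of $\ell$ steps and any number of affine maps, with all spaces of dimension at most $w$. We call the coordinates **registers**. Such a program computes a polynomial map of degree at most $2^\ell$.

**Lemma 3.3.** *Suppose $\Lambda$ is differentiable at some $t_0>0$ and $\Lambda(t_0)\Lambda'(t_0)\ne0$. For any $L\ge2\ell$, a quadratic program of length $\ell$ and width $w$ is a locally uniform limit of radial networks with profile $\Lambda$, depth $L$ and width at most $2w+2$.*

A tame profile is piecewise analytic and not piecewise constant, so it satisfies this hypothesis.

## 4 Main theoretical results

### 4.1 Tame profiles

For $s>0$, put $r=\lceil s\rceil-1$. Let $\mathcal H^s$ be the set of $f\in C^r([0,1]^d)$ whose derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $1$. Let $\mathcal N(L,w)$ be the set of scalar-valued networks of depth $L$ and width at most $w$ with profile $\Lambda$ in every layer. Define
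$$\mathcal E_p(L,w)=\sup_{f\in\mathcal H^s}\ \inf_{F\in\mathcal N(L,w)}\|f-F\|_{L^p([0,1]^d)}.$$

**Theorem 4.1.** *Let $\Lambda$ be tame. There are $c,C>0$, depending only on $\Lambda,d,s$, such that for $1\le p\le\infty$, $L\ge2$ and $C\log L\le w\le\infty$,*
$$c\,\big(L\min(w,L)\big)^{-2s/d}\ \le\ \mathcal E_p(L,w)\ \le\ C\,\big(L\min(w,L)\big)^{-2s/d}.$$
*In particular, $\mathcal E_p(L,\infty)=\Theta(L^{-4s/d})$.*

To see where the exponent comes from, split an address into four parts, each taking $L$ values. Expand the first two parts into indicator vectors. A single quadratic form then reads an $L\times L$ table, so $O(L)$ layers read $L$ such tables, and the third part selects one of the results. The selected real number encodes $L$ entries. A further $O(L)$ layers unpack them, and the fourth part selects one.

**Example 4.2.** For Lipschitz functions on the square, the optimal depth of a squashing network is $\Theta(\varepsilon^{-1/2})$. One layer per ball of a cover would require on the order of $\varepsilon^{-2}$ layers.

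### 4.2 Lossy compression

The rate keeps improving until $w$ has the order of the reduced widths. Those widths remain necessary even when a large error is allowed.

**Corollary 4.3.** *Let $\Lambda$ be tame and $L,L',w\ge1$. Suppose that every $F\in\mathcal N(L,\infty)$ with $|F|\le1$ on $[0,1]^d$ is within $1/2$ of some member of $\mathcal N(L',w)$, uniformly on $[0,1]^d$. Then*
$$L'\min(w,L')\ge cL^2,$$
*where $c>0$ depends only on $\Lambda$ and $d$.*

### 4.3 Arbitrary profiles

By Theorem 4.1, no fixed depth is universal for a tame profile. The next result identifies the depth required by the architecture itself.

**Theorem 4.4.** *Let $d,m\ge1$ and $1\le p<\infty$.*

1. *There is a real analytic profile, independent of $d,m,p$, whose networks of depth $d+m-1$ are dense in $L^p([0,1]^d,\mathbb R^m)$.*
2. *Put $\psi(x)=e^{x_1}+\dots+e^{x_d}$ and $f=(\psi,\psi^2,\dots,\psi^m)$. For every $a>0$ there is $\varepsilon>0$ such that every radial network $F$ of depth at most $d+m-2$, with any widths and any profiles, satisfies*
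$$\operatorname{vol}\{x\in[0,1]^d:|F(x)-f(x)|\le\varepsilon\}<a.$$

*Hence the minimum depth for universality in $L^p$ is exactly $d+m-1$.*

In part 2, the profiles may differ between layers and may be chosen after $f$ and $\varepsilon$. The proof fixes the norms in the first $d-1$ layers, which leaves an algebraic curve on which those layers are affine. The other $m-1$ layers are too few to control $m$ outputs independently along the curve. The main difficulty is to find such a curve that meets the set where $F$ is accurate in a definite amount of length, uniformly over all weights.

## 5 Conclusions and future work

Compression makes depth the limiting resource of a radial network, and we have determined how much depth is needed for both standard and arbitrary activations.

Our constructions use large weights that depend discontinuously on the target, so they do not show what gradient descent finds. The upper bound in Theorem 4.1 holds under the hypothesis of Lemma 3.3, and thus for the radial sigmoid, but our lower bound needs a semialgebraic profile. We also do not determine the minimum depth for universality in the uniform norm, for which Theorem 4.4 gives only the lower bound $d+m-1$.

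## Reproducibility statement

The results are theoretical, and the appendices contain their full proofs.

## A Organization of appendices

Appendix B proves Lemma 3.3 and the upper bound in Theorem 4.1. Appendix C proves the lower bound and Corollary 4.3. In both, constants depend only on $\Lambda,d,s$ unless stated otherwise, and $c,C$ may change from line to line. Appendices D and E prove the two parts of Theorem 4.4.

## B The upper bound for tame profiles

### B.1 Proof of Lemma 3.3

After homogenizing and diagonalizing, any quadratic polynomial on $\mathbb R^n$ has the form $|B_+u|^2-|B_-u|^2$, with affine maps $B_\pm:\mathbb R^n\to\mathbb R^{n+1}$. Locally uniform convergence to continuous maps is preserved under composition, and adjacent affine maps merge. It therefore suffices to obtain $u\mapsto(u,|Bu|^2)$ as a limit of networks of depth one.

Put $z=(\delta^2u,\ \delta Bu,\ \sqrt{t_0})$, which has at most $2w+2$ coordinates. As $\delta\to0$,
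$$\Lambda(|z|^2)=\Lambda(t_0)+\delta^2\Lambda'(t_0)|Bu|^2+o(\delta^2),$$
locally uniformly in $u$. Write $\rho(z)=(y_1,y_2,y_3)$ in the same three blocks. Then
$$\frac{y_1}{\delta^2\Lambda(t_0)}\to u,\qquad \frac{y_3/\sqrt{t_0}-\Lambda(t_0)}{\delta^2\Lambda'(t_0)}\to|Bu|^2 .$$
The first limit also supplies identity layers, which pad the depth to $L$. ∎

### B.2 Reading a table

**Lemma B.1.** *Let $\eta>0$, $n\ge1$, $\nu\ge0$ and $\tau:\{0,1\}^\nu\to[-1,1]$. There is a polynomial $M$ that maps $[0,1]^\nu$ into $[-1,1]$ and satisfies $|M-\tau|\le\eta$ on $\{0,1\}^\nu$. It is computed by a quadratic program of width $O(n+\nu)$ and length $O(2^{\nu/4}+2^{\nu/2}/n)$, with constants depending only on $\eta$.*

*Proof.* Put $u=\min(\lfloor\log_2n\rfloor,\lfloor\nu/4\rfloor)$ and $v=\lceil\nu/2\rceil-u$. Then $u\le v$ and $2^v=O(2^{\nu/4}+2^{\nu/2}/n)$. Adding a dummy bit if needed, write an address as $(a,b,c,j)$, with $a,b\in\{0,1\}^u$ and $c,j\in\{0,1\}^v$. We also regard $j$ as an integer in $[0,2^v)$.

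Fix an integer $t\ge1$ with $2\pi2^{-t}\le\eta$. For each $(a,b,c)$, let $\theta\in[0,1)$ have the terminating base-$2^t$ expansion whose $(j+1)$-st digit is
$$\big\lfloor2^t\arccos\tau(a,b,c,j)/(2\pi)\big\rfloor,$$
and put $y_{abc}=\cos2\pi\theta$. The map $T(y)=2y^2-1$ preserves $[-1,1]$. Its iterate $T^{tj}(y_{abc})=\cos(2\pi2^{tj}\theta)$ is within $\eta$ of $\tau(a,b,c,j)$.

For a bit string $a$ and a vector $\xi$ of the same length, let
$$e_a(\xi)=\prod_i\xi_i^{a_i}(1-\xi_i)^{1-a_i}.$$
On the unit cube the $e_a$ are nonnegative and sum to one. On the vertices, $e_a$ is the indicator of $a$. Split the input as $(\xi^1,\xi^2,\xi^3,\xi^4)$ and set
$$Y=\sum_ce_c(\xi^3)\sum_{a,b}y_{abc}\,e_a(\xi^1)e_b(\xi^2),\qquad M=\sum_je_j(\xi^4)\,T^{tj}(Y).$$
Both sums are convex combinations, so $M$ has the required range and values.

It remains to count the cost. Computing and storing all $e_a(\xi^1)$ and $e_b(\xi^2)$ takes $O(2^u)$ steps and registers. Each inner sum in $Y$ then takes one step, and each $T^{tj}(Y)$ takes $t$ steps from its predecessor.

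Finally, consider a sum $\sum_ce_c(\xi)Z_c$ whose terms $Z_c$ arrive in lexicographic order. It can be accumulated by a depth-first traversal of the binary tree of addresses. Each internal node uses one step of the form $(1-\xi_i)Z'+\xi_iZ''$, and $O(v+1)$ registers suffice. The total length is $O(2^v)$. ∎

### B.3 Binary digits

**Lemma B.2.** *Let $0<\epsilon\le\gamma\le1/32$. There are polynomials $\xi_1,\xi_2,\dots:[0,1]\to[0,1]$ such that, whenever $\operatorname{dist}(y,2^{-k}\mathbb Z)\ge2\gamma$, the values $\xi_1(y),\dots,\xi_k(y)$ are within $\epsilon$ of the first $k$ binary digits of $y$. The first $k$ polynomials are computed in width $O(k)$ and length $O\big(k\log(\gamma^{-1}\log\epsilon^{-1})\big)$.*

*Proof.* The Newton–Schulz map $S(t)=(3t-t^3)/2$ is odd, preserves $[0,1]$ and takes two steps. For $t\in[0,1]$,
$$1-S(t)=(1-t)^2(1+t/2)\le(1-t)^{3/2}.$$
Hence its iterates satisfy $1-S^j(t)\le\exp(-(3/2)^jt)$. For some $j=O(\log(\gamma^{-1}\log\epsilon^{-1}))$, the polynomial $H=(1+S^j)/2$ maps $[-1,1]$ into $[0,1]$ and is within $\epsilon$ of $\mathbf 1_{t>0}$ for $\gamma\le|t|\le1$.

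Define
$$\xi_k(y)=H\Big(y-\sum_{i<k}2^{-i}\xi_i(y)-2^{-k}\Big).$$
The argument always lies in $[-1,1]$. Suppose $\operatorname{dist}(y,2^{-k}\mathbb Z)\ge2\gamma$. With the true digits in place of the $\xi_i$, the argument has absolute value at least $2\gamma$, and its sign gives the $k$-th digit. By induction, using the $\xi_i$ changes the argument by at most $\epsilon\le\gamma$. ∎

### B.4 Proof of the upper bound in Theorem 4.1

**Proposition B.3.** *For $f\in\mathcal H^s$ and integers $n,J\ge1$, some quadratic program of width $O(n+J)$ and length $O(2^{dJ/4}+2^{dJ/2}/n)$ approximates $f$ uniformly within $C2^{-Js}$.*

*Proof.* **Step 1: a multiscale expansion.** Let $Q$ be a dyadic cube of side $2^{-k}$, with lower corner $x_Q$, binary address $\beta_Q\in\{0,1\}^{dk}$ and parent $Q'$. The Taylor polynomial $T_Q$ of degree $r$ at $x_Q$ satisfies $|f-T_Q|\le C_0 2^{-ks}$ on $Q$. By induction on $k$, we construct polynomials
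$$P_Q(x)=P_{Q'}(x)+A2^{-ks}\sum_{|\alpha|\le r}M_{k,\alpha}(\beta_Q)\big(2^k(x-x_Q)\big)^\alpha$$
such that $|f-P_Q|\le(C_0+1)2^{-ks}$ on $Q$. For $k=0$, take $P_{Q'}=0$.

By the induction hypothesis, or by $|f|\le1$ if $k=0$, the polynomial $2^{ks}(T_Q-P_{Q'})$ is bounded on $Q$ by $C_0+2^s(C_0+1)$. It has degree at most $r$. Its coefficients in the variable $2^k(x-x_Q)$ are therefore bounded by a constant $A=A(d,s)$.

Divide these coefficients by $A$. For each $\alpha$, this gives a table indexed by $\beta_Q$. Let $M_{k,\alpha}$ be the polynomial of Lemma B.1 for that table, with $\eta^{-1}=A\binom{d+r}{r}$. Then $|T_Q-P_Q|\le2^{-ks}$ on $Q$, which completes the induction.

For $x,\zeta_1,\dots,\zeta_J\in[0,1]^d$, put
$$\Pi(x,\zeta)=A\sum_{k=0}^J2^{-ks}\sum_{|\alpha|\le r}M_{k,\alpha}(\zeta_1,\dots,\zeta_k)\Big(2^k\big(x-\sum_{i\le k}2^{-i}\zeta_i\big)\Big)^\alpha .$$
Since $r<s$, we have $|\Pi|\le C$ on this whole domain. If the $\zeta_i$ are the binary digits of $x$, then $|\Pi(x,\zeta)-f(x)|\le C2^{-Js}$. The costs in Lemma B.1 sum geometrically over $k$, and registers can be reused. So $\Pi$ has width $O(n+J)$ and length $\ell=O(2^{dJ/4}+2^{dJ/2}/n)$.

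**Step 2: approximate digits.** Markov's inequality states that a polynomial of degree $D$ on $[0,1]$ satisfies $\|p'\|_\infty\le2D^2\|p\|_\infty$. Since $\deg\Pi\le2^\ell$, the partial derivatives of $\Pi$ are at most $C4^\ell$ in absolute value.

Apply Lemma B.2 with
$$\gamma=2^{-J}/32,\qquad\epsilon=4^{-\ell}2^{-Js}\gamma .$$
Let $G(x)$ be the result of substituting the approximate digits of the coordinates of $x$ into $\Pi$. Because $\log\ell=O(J)$, this costs $O(J^2)=O(2^{dJ/4})$ further steps.

Call a point *safe* if each of its coordinates is at distance at least $2\gamma$ from $2^{-J}\mathbb Z$. We have $|G|\le C$ on the cube. At safe points,
$$|G-f|\le C2^{-Js}+CJ4^\ell\epsilon\le C2^{-Js}.$$

**Step 3: gluing shifted grids.** Extend $f$ to $\mathbb R^d$ with Hölder norm at most $C$ (Stein, 1970, Chapter VI). It suffices to approximate $f(2x)$ on $[0,1/2]^d$. For $a\in\{0,1\}^d$, put $v_a=2^{-J-1}a$. Apply Steps 1 and 2, after scaling by a constant, to $y\mapsto f(2(y-v_a))$, and call the result $G_a$.

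Let $\chi(t)=1-\xi_{J+1}(t+2^{-J-2})$. By Lemma B.2:

- $\chi\ge1-\epsilon$ within $2\gamma$ of $2^{-J}\mathbb Z$;
- $\chi\le\epsilon$ within $2\gamma$ of $2^{-J}(\mathbb Z+\frac12)$.

Consider the convex combination
$$\sum_a e_a\big(\chi(x_1),\dots,\chi(x_d)\big)\,G_a(x+v_a).$$
Each term for which $x+v_a$ is unsafe has weight at most $\epsilon$. The sum is thus within $C2^{-Js}+C\epsilon\le C2^{-Js}$ of $f(2x)$. The cost has grown by a constant factor. ∎

To deduce the upper bound, fix a small constant $c_1>0$. Take $n=\lfloor c_1\min(w,L)\rfloor$, and let $J$ be maximal with $2^{dJ/2}\le c_1nL$. For large $L$ we have $n,J\ge1$, $2^{dJ/4}\le\sqrt{c_1}L$ and $J=O(\log L)$. Since $w\ge C\log L$, the program has length at most $L/2$ and width at most $(w-2)/2$. Lemma 3.3 gives
$$\mathcal E_p(L,w)\le\mathcal E_\infty(L,w)\le C(nL)^{-2s/d}.$$
For bounded $L$, the zero network suffices. ∎

## C The lower bound for tame profiles

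### C.1 Counting signs

By Lemma 3.2 and padding with zeros, every member of $\mathcal N(L,w)$ is realized with all widths equal to $\min(w,d+L)$. This architecture has a parameter vector $\theta\in\mathbb R^W$, where
$$W\le CL\min(w,L)^2.$$
Signs take values in $\{-1,0,1\}$.

**Lemma C.1.** *For each input $x$, the sign of $F_\theta(x)$ is determined by the signs of at most $C^L$ polynomials in $\theta$, each of degree at most $C^L$.*

*Proof.* Since $\Lambda$ is semialgebraic, it satisfies an identity $\sum_{j=0}^Da_j(t)\Lambda(t)^j=0$, with polynomials $a_j$, $D\ge1$ and $a_D\ne0$.

Let $Q(\theta,u)$ be a polynomial of degree at most $\Delta$, where $\Delta\ge1$. Using the identity to remove high powers of $\Lambda$ gives
$$a_D(|z|^2)^{2\Delta}\,Q(\theta,\rho(z))=\sum_{j<D}R_j(\theta,z)\,\Lambda(|z|^2)^j,$$
where the $R_j$ are polynomials of degree at most $C\Delta$.

By the Tarski–Seidenberg theorem, the sign of $\sum_{j<D}c_j\Lambda(t)^j$ is determined by the signs of a fixed finite list of polynomials in $(t,c_0,\dots,c_{D-1})$. Substitute $t=|z|^2$ and $c_j=R_j$ into this list. For each root $t_*\ge0$ of $a_D$, add the polynomials $|z|^2-t_*$ and $Q(\theta,\Lambda(t_*)z)$.

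We obtain at most $C$ polynomials in $(\theta,z)$, of degree at most $C\Delta$, whose signs determine that of $Q(\theta,\rho(z))$. The constant does not depend on the dimension of $z$. Substituting $z=A_i(u)$, where the coefficients of $A_i$ are entries of $\theta$, at most doubles the degrees. Start with the affine readout and apply this procedure backwards through the $L$ layers. ∎

**Lemma C.2.** *There is $C_1\ge12$ such that, if $N\ge C_1WL$, the class $\mathcal N(L,w)$ realizes at most $e^{N/16}$ sign vectors on any $N$ inputs.*

*Proof.* Warren's theorem, in the form given by Goldberg & Jerrum (1995), states that $M\ge W$ polynomials of degree at most $\Delta$ in $W$ variables have at most $(8e\Delta M/W)^W$ sign vectors. By Lemma C.1, our count is at most $(8eC^{2L}N/W)^W$. Its logarithm is at most $N/16$ once $N/W\ge C_1L$, for a large constant $C_1$. ∎

### C.2 Proof of the lower bound in Theorem 4.1

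Fix a smooth function $\phi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Let $N=K^d$. For $\sigma\in\{\pm1\}^N$, put
$$f_\sigma(x)=\kappa\sum_{a\in\{0,\dots,K-1\}^d}\sigma_a\,\phi(Kx-a),\qquad\kappa=c_0K^{-s}.$$
For a small constant $c_0$, all $f_\sigma$ belong to $\mathcal H^s$. Take $K=\lceil(C_1WL)^{1/d}\rceil$, and choose any network $F_\sigma\in\mathcal N(L,w)$ for each $\sigma$.

Fix $y\in[1/4,3/4]^d$, and let $\sigma$ be uniformly random. By Hoeffding's inequality, $\sigma$ differs from a given sign vector in at most $N/4$ places with probability at most $e^{-N/8}$. Apply Lemma C.2 to the points $(a+y)/K$ and take a union bound. With probability at least $1-e^{-N/16}\ge1/2$, the signs of $F_\sigma$ and $f_\sigma$ differ at $N/4$ or more of these points. The error at each such point is at least $\kappa$.

Integrating over $y$ gives
$$\mathbb E_\sigma\|F_\sigma-f_\sigma\|_{L^1}\ge2^{-d}\kappa/8.$$
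Hence $\mathcal E_p\ge\mathcal E_1\ge c(WL)^{-s/d}\ge c\,(L\min(w,L))^{-2s/d}$. ∎

### C.3 Proof of Corollary 4.3

We may assume $L$ is large. Take $s=1$ and $K=\lfloor c_2L^{4/d}\rfloor$, with $c_2$ so small that $\mathcal E_\infty(L,\infty)<\kappa/4$. Approximate each $f_\sigma$ within $\kappa/4$, and divide the resulting network by $5\kappa/4$.

The new network is bounded by $1$. At the centre of cell $a$ it has sign $\sigma_a$ and absolute value at least $3/5$. By hypothesis, $\mathcal N(L',w)$ therefore realizes all $2^{K^d}$ choices of $\sigma$ on these centres. Lemma C.2 forces $K^d\le C\,(L'\min(w,L'))^2$. Since $K^d\ge cL^4$, the result follows. ∎

## D Proof of Theorem 4.4, part 1

List all pairs $(P,T)$, where $P$ is a rational polynomial and $T$ is a positive integer, with each pair occurring infinitely often. Place translates of the graphs of $P|_{[0,T]}$ on disjoint intervals tending to $+\infty$, and join them to form a continuous function. Whitney (1934) gives a real analytic function $\Lambda_*$ whose difference from this one tends to zero at infinity. For every $T$, the translates $\Lambda_*(t_0+\cdot)$ with $t_0\ge0$ are then dense in $C([0,T])$.

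**Lemma D.1.** *Let $\ell$ be an affine functional and let $\phi:\mathbb R\to\mathbb R$ be continuous. On any compact set, $u\mapsto(u,\phi(\ell(u)))$ is a uniform limit of networks of depth one with profile $\Lambda_*$.*

*Proof.* Choose $b$ with $\ell+b\ge1$ on the compact set, and put $z=(\delta u,\ \ell(u)+b,\ \delta)$. First use the profile $\Lambda_\delta(t)=1+\delta\phi(\sqrt t-b)$, and write $\rho(z)=(y_1,y_2,y_3)$. As $\delta\to0$,
$$y_1/\delta\to u,\qquad(y_3/\delta-1)/\delta=\phi(|z|-b)\to\phi(\ell(u))$$
uniformly.

Now fix $\delta$. Append a constant coordinate $\sqrt{t_0}$ to $z$ and use the profile $\Lambda_*$. This replaces $\Lambda_\delta$ by $\Lambda_*(t_0+\cdot)$, which can be made arbitrarily close to it on the range of $|z|^2$. ∎

It suffices to approximate a continuous $f$. Fix an integer $K\ge2$ and $\theta\in(0,1)$. Let $\phi$ be continuous and equal to $k$ on $I_k=[k/K,(k+1-\theta)/K]$, for $0\le k<K$. The function
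$$\operatorname{code}(x)=x_d+\sum_{j<d}K^{j-1}\phi(x_j)$$
maps the boxes $I_{k_1}\times\dots\times I_{k_d}$ onto pairwise disjoint closed intervals.

Choose a continuous $g:\mathbb R\to\mathbb R^m$, bounded by $\|f\|_\infty$, that is constant on each interval and equal there to a value of $f$ on the corresponding box. Then $g\circ\operatorname{code}\to f$ in $L^p$ as $K\to\infty$ and $\theta\to0$.

This map is a composition of affine maps and $(d-1)+m$ maps of the kind in Lemma D.1, one for each $\phi(x_j)$ and one for each coordinate of $g$. Approximating each on a compact neighbourhood of its inputs proves the claim. ∎

## E Proof of Theorem 4.4, part 2

### E.1 Semialgebraic preliminaries

The **complexity** of a semialgebraic map is a bound on the number and degrees of the polynomials that describe its graph. It does not restrict their coefficients. We use the following standard consequences of quantifier elimination and cell decomposition (Bochnak et al., 1998).

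- A fixed first-order construction applied to objects of bounded complexity produces an object of bounded complexity.
- A function $q:[0,1]^k\to\mathbb R$ of bounded complexity satisfies $P(x,q(x))=0$ for some nonzero polynomial $P$ of bounded degree. It is also $C^1$ off the zero set of a nonzero polynomial of bounded degree.
- A subset of $\mathbb R$ of bounded complexity has boundedly many components. A function of one variable of bounded complexity has boundedly many monotone pieces.

We also need the following estimate, which holds uniformly over nonzero polynomials $p$ of bounded degree:
$$\operatorname{vol}\{x\in[0,1]^k:|p(x)|\le\tau\|p\|_\infty\}\to0\quad\text{as }\tau\to0.\tag{E.1}$$
If it failed, a limit of normalized polynomials would be nonzero and would vanish on a set of positive measure.

### E.2 Large level sets

Let $\pi_j$ be the projection that forgets the $j$-th coordinate.

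**Lemma E.1.** *Let $k\ge2$. Suppose $q:[0,1]^k\to\mathbb R$ has complexity at most $D$, and $E\subset[0,1]^k$ is a Borel set of measure at least $a>0$. Then there are $t\in\mathbb R$ and a semialgebraic section $\sigma:[0,1]^{k-1}\to[0,1]^k$ of some $\pi_j$ such that*
$$\operatorname{vol}\{y:\sigma(y)\in E,\ q(\sigma(y))=t\}\ge c.$$
*The constant $c>0$ and the complexity of $\sigma$ depend only on $k,D,a$.*

*Proof.* All bounds in this proof depend only on $k,D,a$.

Choose a nonzero polynomial $p$ of bounded degree that vanishes on the boundary of the cube and off whose zeros $q$ is $C^1$. Let $g=|\nabla q|$ where $p\ne0$, and let $g=0$ elsewhere. Then
$$\sum_{i\in I}p_i(x)\,g(x)^i=0$$
for a nonempty bounded set $I$ of exponents and nonzero polynomials $p_i$ of bounded degree.

By (E.1), there is $\tau>0$ such that, outside a set of measure at most $a/2$, each of $|p|,|p_i|$ exceeds $2\tau$ times its supremum. Divide the cube into subcubes of side $\delta$, so small that each of these polynomials varies on a subcube by at most $\tau$ times its supremum norm. Equivalence of norms on polynomials of bounded degree makes $\delta$ uniform.

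The subcubes not contained in the exceptional set cover a part of $E$ of measure at least $a/2$. One of them, $Q$, therefore has
$$\operatorname{vol}(E\cap Q)\ge a\delta^k/2.$$
On $Q$, each of $|p|,|p_i|$ lies between $\tau$ and $1$ times its supremum. In particular, $q$ is $C^1$ near $Q$.

At a point of $Q$ where $g>0$, the two largest terms of $\sum p_ig^i$ have comparable absolute values, because the sum vanishes. Hence $g$ is within a bounded factor of one of the boundedly many numbers
$$(\|p_i\|_\infty/\|p_{i'}\|_\infty)^{1/(i'-i)},\qquad i\ne i'.$$
Since $g(Q)$ is an interval, either $g=0$ on $Q$, or $\gamma\le g\le C\gamma$ on $Q$ for some $\gamma>0$.

In the first case $q$ is constant on $Q$. Fubini's theorem gives a slice $\sigma(y)=(y,\text{const})$ that meets $E\cap Q$ in measure at least $a\delta^{k-1}/2$.

In the second case $q(Q)$ is an interval of length at most $C\gamma$. For some $j$, we also have $\int_{E\cap Q}|\partial_jq|\ge\gamma a\delta^k/(2k)$. Changing variables on lines parallel to the $j$-th axis gives
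$$\int_{E\cap Q}|\partial_jq|=\int_{q(Q)}\int\#\{x\in E\cap Q:\pi_jx=y,\ q(x)=t,\ \partial_jq(x)\ne0\}\,dy\,dt.$$
The factors of $\gamma$ cancel, so for some $t$ the inner integral is at least a positive constant.

Each point counted is isolated in the fibre $\{x:\pi_jx=y,\ q(x)=t\}$, and this fibre has boundedly many isolated points. Let $\sigma_i(y)$ be the $i$-th one in increasing order. If there is no $i$-th one, let $\sigma_i(y)$ be the point above $y$ with $x_j=0$. These boundedly many sections have bounded complexity, and one of them satisfies the conclusion. ∎

### E.3 A relation along a curve

**Lemma E.2.** *Let $F$ have depth at most $d+m-2$, and let $E\subset[0,1]^d$ be a Borel set of measure at least $a>0$. There are semialgebraic maps $\sigma:[0,1]\to[0,1]^d$ and $\beta:[0,1]\to\mathbb R^{m+1}$, and a Borel set $U\subset\sigma^{-1}(E)$ of measure at least $c$, such that:*

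1. *some coordinate of $\sigma(y)$ is identically $y$, and $|\beta(y)|=1$;*
2. *$\big\langle\beta(y),\big(1,F(\sigma(y))\big)\big\rangle=0$ for all $y\in U$.*

*The constant $c>0$ and the complexities depend only on $d,m,a$.*

*Proof.* Add identity layers so that the depth is exactly $d+m-2$. For $i=0,\dots,d-1$, we construct:

- a section $\sigma^{(i)}:[0,1]^{d-i}\to[0,1]^d$ of a coordinate projection, of bounded complexity;
- a Borel set $U_i$, of measure bounded below, with $\sigma^{(i)}(U_i)\subset E$;
- an affine map $B_i$ that agrees with $F_i$ on $\sigma^{(i)}(U_i)$.

For $i=0$, take identity maps and $U_0=E$. Given the data for $i<d-1$, the function $|A_{i+1}B_ix|^2$ is a quadratic polynomial in $d$ variables, whatever the widths. Apply Lemma E.1 to its composition with $\sigma^{(i)}$ and to the set $U_i$.

This gives a value $t$, a set $U_{i+1}$ and a further section, whose composition with $\sigma^{(i)}$ we call $\sigma^{(i+1)}$. On $\sigma^{(i+1)}(U_{i+1})$, the activation $\rho_{i+1}$ multiplies by the constant $\Lambda_{i+1}(t)$. So we may take $B_{i+1}=\Lambda_{i+1}(t)A_{i+1}B_i$.

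Put $\sigma=\sigma^{(d-1)}$ and $U=U_{d-1}$. If $m=1$, then $F$ agrees with an affine function $\ell$ on $\sigma(U)$. We obtain $\beta$ by normalizing $(-\ell\circ\sigma,1)$.

Suppose $m\ge2$, and put $z=A_dF_{d-1}$. Each of the remaining $m-1$ activations multiplies its argument by a scalar, and $m-2$ biases are added between them. Therefore
$$F(x)=c_0+\mu_0(x)\,Mz(x)+\sum_{i=1}^{m-2}\mu_i(x)\,c_i$$
for a fixed matrix $M$, fixed vectors $c_i\in\mathbb R^m$ and scalar functions $\mu_i$.

Choose linearly independent linear functionals $\varphi_1,\varphi_2$ that vanish on $c_1,\dots,c_{m-2}$. On $\sigma(U)$, each $\varphi_k(Mz)$ agrees with an affine function $\ell_k$ of $x$, and $\varphi_k(F-c_0)=\mu_0\ell_k$. It follows that
$$\ell_2\,\varphi_1(F-c_0)-\ell_1\,\varphi_2(F-c_0)=0.$$
This is a nontrivial affine relation on $F$ wherever $(\ell_1,\ell_2)\ne0$. Where $\ell_1=\ell_2=0$, use the relation $\varphi_1(F-c_0)=0$ instead. Normalizing the coefficients defines $\beta$, with bounded complexity. ∎

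### E.4 Passing to the limit

For an open interval $I$, let $\mathcal K$ be the field of real meromorphic functions on $I$ that are algebraic over $\mathbb R(y)$. It is closed under differentiation. The next lemma is classical (compare Ax, 1971), and we include its short proof.

**Lemma E.3.** *If $g_1,\dots,g_k\in\mathcal K$ are analytic and no two differ by a constant, then $e^{g_1},\dots,e^{g_k}$ are linearly independent over $\mathcal K$.*

*Proof.* Take a nontrivial relation with the fewest terms among all such families. Divide by one term to obtain $1+\sum_i\kappa_ie^{h_i}=0$, with nonzero $\kappa_i\in\mathcal K$ and nonconstant $h_i\in\mathcal K$. Differentiating gives a shorter relation, which must be trivial. Thus each $\kappa_ie^{h_i}$ is constant, and $e^{h_i}\in\mathcal K$.

Since $\mathcal K$ has transcendence degree one over $\mathbb R$, the functions $h_i$ and $e^{h_i}$ satisfy a nonzero polynomial equation. Then the exponential function is algebraic on an interval, which is false. ∎

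Suppose part 2 of Theorem 4.4 fails for some $a>0$. Then there are networks $F^{(n)}$ of depth at most $d+m-2$ such that the sets $E_n=\{|F^{(n)}-f|\le1/n\}$ have measure at least $a$. Lemma E.2 gives $\sigma^n$, $\beta^n$ and $U_n$, with bounds independent of $n$.

The coordinates of $\sigma^n$ and $\beta^n$ are uniformly bounded and have uniformly bounded variation. By Helly's selection theorem, a subsequence converges pointwise to maps $\sigma$ and $\beta$, with $|\beta|=1$. We may assume that the same coordinate of every $\sigma^n$ equals $y$.

Each coordinate of $(\sigma^n,\beta^n)$ satisfies a nonzero polynomial equation of bounded degree. Normalize these polynomials and pass to a further subsequence. Each coordinate $g$ of $(\sigma,\beta)$ then satisfies $P(y,g(y))=0$ for some $P\ne0$.

The set $U=\limsup U_n$ has positive measure. For $y\in U$, take the limit in Lemma E.2 along the indices with $y\in U_n$. This gives
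$$\sum_{i=0}^m\beta_i(y)\,\psi(\sigma(y))^i=0.\tag{E.2}$$

Away from finitely many $y$, the real roots of each $P(y,\cdot)$ form finitely many analytic branches over finitely many intervals. Hence there is an open interval $I$ such that, on an uncountable subset of $U\cap I$, all coordinates of $\sigma$ and $\beta$ agree with analytic members of $\mathcal K$. Replace them by those members. By the identity theorem, (E.2) holds throughout $I$, we still have $|\beta|=1$, and one coordinate of $\sigma$ is still $y$.

Equation (E.2) shows that $\psi\circ\sigma=\sum_je^{\sigma_j}$ is algebraic over $\mathcal K$, so it belongs to $\mathcal K$. Group together the exponents that differ by constants. This yields
$$\kappa\,e^0+\sum_lb_le^{g_l}=0,$$
where $\kappa\in\mathcal K$, the $b_l$ are positive constants, and the $g_l$ are nonconstant with nonconstant pairwise differences. The sum over $l$ is nonempty, because one coordinate of $\sigma$ is $y$. This contradicts Lemma E.3. ∎
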